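# Six Cuts, Seven Trees: A Short Proof of the TreeRep Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm TreeRep of Sonthalia and Gilbert fits a weighted tree to a metric on $n$ points in $O(n^2)$ time. When the metric is $0$-hyperbolic, the fit is exact and the tree has as few nodes as possible. In this paper, we give a short, self-contained proof of this theorem. We show that adding a Steiner node preserves $0$-hyperbolicity, and that the algorithm then cuts the metric six times, each time at a single point. Exactness follows by gluing seven smaller trees back together. The proof needs no analysis of four-point configurations, and it does not assume that a tree realizing the metric exists.

## 1 Introduction

Recovering a tree from pairwise distances is a basic task in phylogenetics and in the study of hierarchical data. The tree metric theorem, due in various forms to Zaretskii [11] and Buneman [2], says that a finite metric comes from a tree exactly when it is $0$-hyperbolic. Waterman et al. [9] build the tree by inserting one point at a time, and Semple and Steel [7, Chapter 7] give a textbook account of existence and uniqueness.

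Sonthalia and Gilbert [8] proposed a divide and conquer method, TreeRep, which later work uses as a baseline [10]. The classical results do not say what this algorithm returns, and the only proof of its correctness that we know is the one in [8]. That proof takes the data to lie in an $\mathbb{R}$-tree, and so it rests on the tree metric theorem. It checks four ways of attaching a point to a three-point tree, compares the algorithm's zones case by case using geodesics and connected components, and finishes with a further case distinction on the last point placed.

In this paper, we work only with the table of numbers that the algorithm maintains. One formula for the distances to a Steiner node replaces both the ambient tree and the four attachment cases. One application of the hyperbolicity inequality replaces the comparison of zones. We use no result from the literature, and the existence half of the tree metric theorem comes out as a corollary.

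The ingredients have precedents. The first part of Lemma 1 is a one-point instance of the fact that the tight span inherits the four-point condition; see Dress [4] and Aksoy and Maurizi [1]. Viewing a point of a tree as a max-plus combination of distance functions is an idea from tropical convexity, as in Develin and Sturmfels [3]. Dress et al. [5] study the decomposition of metrics at cut points, and Lemma 3 is a form of the classical uniqueness theorem [7, 9]. The algorithm, its zones, and Theorem 1 belong to [8]. Our contribution is to recognize the algorithm's tests as tests for cuts, and to derive the theorem from this directly.

Section 2 fixes notation. Section 3 states the algorithm, the theorem, and three lemmas. Appendix A contains all proofs, and Appendix B matches our pseudo-code with the original.

## 2 Preliminaries

We study the following problem.

**Problem 1.** Given a $0$-hyperbolic metric on a finite set $V$, realize it by a tree with as few nodes as possible.

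**Definition 1.** A *table* on a set $P$ is a symmetric function $d:P\times P\to\mathbb{R}$ that vanishes on the diagonal. For a weighted tree $T$, let $d_T(u,v)$ be the weight of the path from $u$ to $v$. The tree *realizes* $d$ on $P$ if its weights are nonnegative, its nodes include $P$, and $d_T=d$ on $P$.

**Hyperbolic Tables.** We apply Gromov's definitions [6] to tables.

**Definition 2.** The *Gromov product* is $(u,v)_w=\frac12\big(d(u,w)+d(v,w)-d(u,v)\big)$. A table is *$\delta$-hyperbolic* if, for all $t,u,v,w$, not necessarily distinct,

$$(u,v)_w\ \ge\ \min\{(u,t)_w,\ (v,t)_w\}-\delta. \tag{2.1}$$

Let $\delta=0$. Then (2.1) says that the two smallest of the three products are equal. Expanding the products gives the equivalent *four-point condition*

$$d(u,v)+d(t,w)\ \le\ \max\{d(u,t)+d(v,w),\ d(v,t)+d(u,w)\}. \tag{2.2}$$

Taking $t=w$ in (2.1) shows that every Gromov product is nonnegative, including $(u,u)_w=d(u,w)$. So a $0$-hyperbolic table is a metric, except that distinct points may be at distance zero.

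## 3 Tree Reconstruction

Algorithm 1 writes the routines of TreeRep as a single recursion. Here $F$ holds at most two nodes that have already been placed, and $L$ holds the data points still to be placed.

**Algorithm 1.** Build$(F,L)$

1. If $|F\cup L|\le2$, return the single node, or the single edge $uv$ with weight $d(u,v)$, on this set.
2. Move points from $L$ to $F$ until $F=\{x,y,z\}$.
3. Create a *Steiner node* $r$ with $d(x,r)=(y,z)_x$, $d(y,r)=(x,z)_y$, and $d(z,r)=(x,y)_z$.
4. For each $w\in L$, list $F$ as $a,b,c$ so that $(b,c)_w$ is a largest of $(x,y)_w,(y,z)_w,(x,z)_w$. Set $d(w,r)=(b,c)_w$, and put $w$ in
   - $Zone_1(r)$, if the three products are equal;
   - otherwise $Zone_1(a)$, if $d(w,a)$ equals $(a,b)_w$ or $(a,c)_w$;
   - otherwise $Zone_2(a)$.
5. Return the union of seven graphs: Build$(\{r\},Zone_1(r))$ and, for each $a\in F$, Build$(\{a\},Zone_1(a))$ and Build$(\{a,r\},Zone_2(a))$.

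On a data set $V$, **TreeRep** computes Build$(\emptyset,V)$ and contracts the edges of weight zero. In line 2, it takes three random points at the start, any two points in a zone of type 1, and the point closest to the parent's Steiner node in a zone of type 2. Correctness does not depend on these choices.

**Theorem 1** (Sonthalia and Gilbert [8]). *Let $V$ be a set of $n$ points in a $\delta$-hyperbolic metric space $(X,d)$. On input $V$, TreeRep outputs a tree $T$ in worst-case time $O(n^2)$. If $\delta=0$, then $T$ realizes $d$ on $V$, and no tree with fewer nodes does. The algorithm is embarrassingly parallel: the iterations of line 4 are independent of one another, and so are the calls in line 5.*

The first idea is that a call passes $0$-hyperbolicity on to its subproblems, and that line 4 only tests whether certain Gromov products vanish.

**Lemma 1.** *Suppose that $d$ is $0$-hyperbolic on $P=F\cup L$. After line 4, the following hold for all $a\in F$ and $w\in L$.*

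1. *The table $d$ is $0$-hyperbolic on $P\cup\{r\}$.*
2. *The point $w$ lies in $Zone_1(a)\cup Zone_2(a)$ if and only if $(w,a)_r>0$.*
3. *If it does, then it lies in $Zone_2(a)$ if and only if $(w,r)_a>0$.*

The second idea is that any such test cuts the metric at the base point of the product, so the two sides can be solved separately.

**Lemma 2.** *Let $d$ be $0$-hyperbolic on $A\cup B$. Let $T_A$ and $T_B$ be trees that realize $d$ on $A$ and on $B$, and whose only common node is $c\in A\cap B$. Suppose that some point $p\in A$, called the witness, satisfies*

$$(u,p)_c>0\ \text{ for all } u\in A\setminus\{p,c\},\qquad (v,p)_c=0\ \text{ for all } v\in B.$$

*Then $T_A\cup T_B$ realizes $d$ on $A\cup B$.*

**Counting Steiner Nodes.** Minimality can be read off from the output, without reference to how it was built.

**Lemma 3.** *Let $T$ realize $d$ on $V$. If its weights are positive and every node outside $V$ has degree at least three, then every tree that realizes $d$ on $V$ has at least as many nodes as $T$.*

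## 4 Broader Impact

This work changes the analysis of an existing algorithm and adds no capability to it. A shorter proof may make implementations easier to verify. The uses and risks of the algorithm itself are discussed in [8].

## A Proofs

### A.1 Proofs of the Lemmas

**Proof of Lemma 1.** For $a\in F$ and $w\in P\cup\{r\}$, put $h_a(w)=d(w,a)-d(a,r)$. For distinct $a,b\in F$, line 3 gives $d(a,r)+d(b,r)=d(a,b)$, and therefore

$$(a,b)_w=\tfrac12\big(h_a(w)+h_b(w)\big). \tag{A.1}$$

Let $w\in P$. Then $d(w,r)$ is the largest of these three products. For $w\in L$ this is line 4, and for $w\in F$ the products are $0$, $0$, and $d(w,r)\ge0$. The two smallest products are equal, so by (A.1) *the two largest of $h_x(w),h_y(w),h_z(w)$ are equal*. Their average is the largest product, and hence

$$d(w,r)=\max_{a\in F}h_a(w). \tag{A.2}$$

This also holds for $w=r$, where both sides are zero.

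*Part 1.* We prove (2.2) on $P\cup\{r\}$ by induction on how many of $t,u,v,w$ equal $r$. If none does, it is the hypothesis. Otherwise we may assume $w=r$, because swapping the variables in two disjoint pairs leaves (2.2) unchanged. By induction, (2.2) holds for $t,u,v,a$ for each $a\in F$. Subtracting $d(a,r)$ gives

$$d(u,v)+h_a(t)\ \le\ \max\{d(u,t)+h_a(v),\ d(v,t)+h_a(u)\}.$$

Take the maximum of both sides over $a\in F$. By (A.2), the result is (2.2) for $t,u,v,r$.

*Part 2.* By (A.1), the product $(b,c)_w$ is largest exactly when $h_a(w)$ is smallest. Since the two largest values of $h$ agree, line 4 sends $w$ to a zone of $a$ exactly when $h_a(w)<d(w,r)$. The difference $d(w,r)-h_a(w)$ is $2(w,a)_r$.

*Part 3.* For such $w$ we have $h_b(w)=h_c(w)=d(w,r)$. Thus (A.1) gives

$$(a,b)_w=(a,c)_w=\tfrac12\big(h_a(w)+d(w,r)\big)=d(w,a)-(w,r)_a.$$

So $w$ goes to $Zone_1(a)$ exactly when $(w,r)_a=0$. Otherwise this product is positive, by Part 1. $\square$

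**Proof of Lemma 2.** The path from $u\in A$ to $v\in B$ has weight $d(u,c)+d(c,v)$, so we need $(u,v)_c=0$. This is trivial for $u=c$ and assumed for $u=p$. For every other $u$, it follows from $(u,p)_c>0$ and

$$0=(v,p)_c\ \ge\ \min\{(u,v)_c,\ (u,p)_c\},$$

since Gromov products are nonnegative. $\square$

**Proof of Lemma 3.** Let $S$ be any tree that realizes $d$ on $V$. The *profile* of a node of $S$ is its vector of distances to the points of $V$. The *median* $m$ of $x,y,z\in V$ is the node common to the three paths between them. For all $w\in V$,

$$d_S(w,m)=\max\{(x,y)_w,\ (y,z)_w,\ (x,z)_w\}. \tag{A.3}$$

Indeed, each product is at most $d_S(w,m)$ by the triangle inequality. The path from $m$ to $w$ shares an edge with at most one of the paths from $m$ to $x,y,z$, and the other two give equality. The right side of (A.3) depends only on $d$. Hence the profile of every median of $T$ also occurs in $S$.

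All leaves of $T$ lie in $V$. So every node of $T$ is a median: a point $v\in V$ is the median of $v,v,v$, and any other node is the median of leaves in three of its branches. Moreover, distinct nodes $u,v$ of $T$ have distinct profiles, since extending the path from $u$ through $v$ to a leaf $w$ gives $d_T(u,w)>d_T(v,w)$. Thus $S$ has at least as many distinct profiles as $T$ has nodes. $\square$

### A.2 Proof of Theorem 1

Line 2 removes at least one point from $L$, so we may argue by induction on $|L|$.

**The output is a tree.** We claim that, for any table, Build$(F,L)$ is a tree on $F\cup L$ and the Steiner nodes created during the call, and that each of these new nodes has degree at least three. This is clear in line 1. In line 5, the four trees containing $r$ pairwise share only $r$. Each of the other three meets the rest only in its point $a\in F$. Hence the union is a tree. Finally, $r$ has a neighbor in each of the three trees Build$(\{a,r\},Zone_2(a))$.

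**Exactness.** We claim that if $d$ is $0$-hyperbolic on $F\cup L$, then Build$(F,L)$ realizes it. This is again clear in line 1. Otherwise, Lemma 1(1) lets us apply the inductive hypothesis to all seven calls, and it remains to glue their outputs with Lemma 2.

For each $a\in F$, glue the trees on $A=\{a,r\}\cup Zone_2(a)$ and $B=\{a\}\cup Zone_1(a)$ at $a$, with witness $r$. Lemma 1(3) supplies the hypothesis. We obtain a tree $T_a$ that realizes $d$ on $\{a,r\}\cup Zone_1(a)\cup Zone_2(a)$.

Now start from the tree on $\{r\}\cup Zone_1(r)$, and glue on $T_x,T_y,T_z$ in turn at $r$, taking $T_A=T_a$ with witness $a$. Lemma 1(2) supplies the hypothesis for points of $L$, and line 3 gives $(b,a)_r=0$ for $b\in F\setminus\{a\}$. This proves the claim.

Contracting edges of weight zero preserves path weights. It merges no two data points, since $d$ is a metric on $V$. So $T$ realizes $d$ when $\delta=0$.

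**Fewest nodes.** Let $\delta=0$. After contraction, all weights are positive. Merging two adjacent nodes of degree at least three gives a node of degree at least four, so every node outside $V$ still has degree at least three. Lemma 3 applies.

**Running time.** The zones are disjoint, and a point that leaves $L$ never enters another list. Hence at most $n$ calls get past line 1, and there are at most $7n+1$ calls in total. Each uses $O(n)$ arithmetic operations and comparisons, apart from its recursive calls. Edges are written to one output list, so the unions cost nothing. The tree has at most $2n$ nodes, so contraction takes $O(n)$ time. The total is $O(n^2)$ for every $\delta$.

**Parallelism.** The iteration of line 4 for $w$ reads only distances among $w,x,y,z$, and writes only $d(w,r)$ and the zone of $w$. Each call in line 5 writes only its own edges and the distances to Steiner nodes that it creates, and the other six calls never read these. So neither the iterations nor the calls need to communicate. $\square$

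**Remark 1.** For a quantitative bound, take $K\le n$ processors with shared memory. Assign each at most $\lceil n/K\rceil$ data points, and store the lists as labels on the points. A call then costs $O(n/K+\log K)$, where the logarithm pays for counting $L$ and making the choices in line 2 by a binary tournament. The total is $O(n^2/K+n\log K)$. This is the bound $O(n^2/K)$ mentioned in the proof in [8] whenever $K\log K\le n$. Some restriction on $K$ is necessary, because the recursion has depth about $n/2$ when all distances are equal.

## B Relation to the Original Pseudo-code

The calls to Build with $|F|=0,1,2$ are, respectively, the routines `Tree structure`, `zone1_recursion`, and `zone2_recursion` in the complete pseudo-code of [8]. Lines 3–5 are its `recursive_step`. We have changed the bookkeeping in two places.

1. The original inserts the edge $ar$ and deletes it again if $Zone_2(a)$ is nonempty. We insert it only if that zone is empty, which gives the same graph.

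2. The original contracts an edge of weight zero at once, and we do so at the end. For $\delta=0$ the output is the same. Two points at distance zero have equal distances to all other points of the call, so merging them changes no number that is read. Also, if $d(a,r)=0$, then both zones of $a$ are empty by Lemma 1(2), so the edge $ar$ is never replaced. For $\delta>0$, the timing affects none of the claims: contraction takes trees to trees, and each call that creates a Steiner node still uses up a data point.

For $\delta>0$, some weights may be negative. The implementation in [8] resets them to zero afterwards, which does not affect Theorem 1. As in the original theorem, all equality tests are exact.
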